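# Reward Ancestors Need Not Be Action-Sufficient: The Minimal Policy Input in Factored POMDPs with Persistent Finite States

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to simplify a partially observed control problem is to keep the latent variables that causally influence the reward and give the policy only their posterior. We determine when this loses nothing. We consider factored environments with finite-valued, initially independent latent coordinates, in which every coordinate is its own parent and the action has a path to the reward. Among the sets of coordinates whose current posterior supports optimal control in every model on a given graph, there is a unique smallest one. We call it the *sensor closure*. It equals the set of reward ancestors exactly when no sensor mixes them with other coordinates, and omitting any one of its members can cost all but an arbitrarily small fraction of the return.

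We also prove that the failure is typical, in two settings. For entropy-regularized control with Gaussian-mixture outputs, the whole closure is necessary for almost all parameters, discount factors and temperatures. For unregularized control from full-rank Gaussian images, with noisy finite-valued rewards and an action that drives a reward ancestor, almost all dynamics have the following property: unless a constant action is optimal, every reward-irrelevant coordinate is needed.

## 1 Introduction

The observations of a reinforcement learning (RL) agent depend on many things that have no effect on its reward. It is natural to treat these as a problem for perception alone. The encoder filters them out, and the policy sees what is left. However, such a variable can also determine what the agent will be able to observe next. For example, glare does not move any car on a road, but a driver who knows that glare is about to hide the road should slow down now.

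Keeping only the causal ancestors of the reward is a classical abstraction for fully observed problems (Dearden & Boutilier, 1997). Huang et al. (2022) brought it to partially observable Markov decision processes (POMDPs). They call these ancestors *Action-Sufficient state Representations* (ASRs), state that they form a minimal sufficient set for policy learning, and run the policy on a sample from their posterior. Liu et al. (2023) build on the same statement.

Reward ancestors do suffice when the state is known. Under partial observability, actions also affect future information (Feldbaum, 1960), and the argument no longer applies. Two questions follow. Which set of coordinates is the right one? Does the difference appear only in contrived models? We answer them while granting the encoder unlimited memory and exact inference, so that only the input of the policy is restricted.

For finite-valued coordinates and graphs satisfying assumptions A1–A3 below, the contributions are as follows:

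- We give a sound and complete graphical criterion. A set of coordinates suffices in every model on the graph if and only if it contains the sensor closure. Any other set can lose nearly the whole return (Theorem 1).
- For full-rank Gaussian images and noisy finite-valued rewards, we show that almost all dynamics make it strictly suboptimal to omit a coordinate. This requires that the action drive some other coordinate and that no constant action be optimal (Theorem 2).
- For entropy-regularized control with Gaussian-mixture outputs, we show that the criterion is exact in almost every individual model. This holds on every such graph, including graphs with coordinates that no sensor reads directly (Theorem 3).

## 2 Factored Environments and the Sensor Closure

The latent state is $s_t=(s_{1,t},\dots,s_{d,t})$. Each coordinate takes finitely many values, at least two, and so does the action $a_t$. A graph $G$ specifies the arguments in

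$$
\begin{cases}
s_{i,t+1}\sim p_i(\cdot\mid s_{\mathrm{pa}(i),t},\,a_t),\\
o_{j,t+1}\sim p_j(\cdot\mid s_{\mathrm{pa}(j),t+1}),\\
r_{t+1}\sim p_r(\cdot\mid s_{\mathrm{pa}(r),t},\,a_t).
\end{cases}\tag{1}
$$

Here $\mathrm{pa}(\cdot)$ lists latent parents, and $a_t$ enters only where $G$ has an edge from the action. All draws use independent noise, the initial coordinates are independent, and rewards are integrable. With one sensor $o$, this is the finite-state form of the model of Huang et al. (2022).

The sensors and the reward are the *outputs*, and the agent observes all of them. For an output $j$, let $\mathrm{An}(j)$ be the set of coordinates with a directed path to $j$. The ASR is $\mathrm{An}(r)$. We assume the following throughout.

- **A1.** Every coordinate is its own parent.
- **A2.** The action has a directed path to the reward.
- **A3.** Every output has a latent parent, and every coordinate has a directed path to some output.

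A1 is the substantive restriction: it allows each coordinate to persist over time. Without A2 there is no control problem. A3 removes outputs that are pure noise and coordinates that affect no output.

### 2.1 Minimal Action-Sufficient Sets

Let $h_t$ be the history of actions and outputs before $a_t$, and let $\gamma\in(0,1)$. We consider the ordinary return and, for an inverse temperature $\beta>0$, the entropy-regularized return used in methods such as soft actor-critic (Haarnoja et al., 2018):

$$
J=\mathbb E\sum_{t\ge0}\gamma^t r_{t+1},\qquad
J_\beta=J-\frac1\beta\,\mathbb E\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi_t(\cdot\mid h_t)\,\|\,\mathrm{uniform}\big).
$$

**Definition 1 (Action-sufficient set).** For a set $S$ of coordinates, let $b_t^S$ be the exact joint posterior of $s_{S,t}$ given $h_t$. An *$S$-policy* draws $a_t\sim\pi_t(\cdot\mid b_t^S)$ with fresh randomness, where the $\pi_t$ are arbitrary measurable rules. The set $S$ is *action-sufficient* in a model if some $S$-policy is optimal among all history-dependent policies.

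Acting on a sample from $b_t^S$, or on its mean, is a special case of an $S$-policy.

**Definition 2 (Sensor closure).** The sensor closure $C$ is the smallest set containing $\mathrm{An}(r)$ such that, for every sensor $j$,
$$\mathrm{An}(j)\cap C\ne\emptyset\ \Longrightarrow\ \mathrm{An}(j)\subseteq C.$$

Under A3, $C$ consists of the coordinates connected to the reward once the action is deleted from $G$ and edge directions are ignored. It can therefore be found in linear time.

**Theorem 1 (Graphical criterion).** *Let $G$ satisfy A1–A3.*

*(a) If $S\supseteq C$, then $S$ is action-sufficient in every model on $G$, for $J$ and for every $J_\beta$.*

*(b) If $S\not\supseteq C$, then for every $\delta>0$ there is a model on $G$, with finite alphabets depending on $\delta$ and with $|r_t|\le1$, whose optimal return $J^*$ is positive and in which every $S$-policy has $J\le\delta J^*$.*

*In particular, the ASR is action-sufficient in all models on $G$ if and only if no sensor has ancestors both inside and outside the ASR.*

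Appendix A contains the proof. As an illustration, take Figure 1 of Huang et al. (2022), which satisfies A1–A3. Its ASR is $\{s_2,s_3\}$ and its sensor reads $s_1$ and $s_2$. The closure is thus $\{s_1,s_2,s_3\}$, and the discarded coordinate $s_1$ can decide nearly the whole return.

**Remarks.** 1) When the omitted coordinate lies outside the ASR, the construction uses it only to store an exogenous variable that selects what a sensor will later reveal. 2) The models in part (b) are specially designed and need not be faithful to $G$. The next section addresses this objection.

## 3 Necessity in Almost Every Environment

**Gaussian images.** We first treat the ordinary return when one high-dimensional sensor sees the whole state:

$$o_t=f(s_t)+e_t,\qquad e_t\sim\mathcal N(0,\Sigma),\quad \Sigma\succ0. \tag{2}$$

We call the image *full-rank* if the vectors $f(s)$, over all state configurations $s$, are affinely independent. Here $C$ contains every coordinate.

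**Theorem 2 (Unregularized control).** *Let $G$ satisfy A1–A3, with a single sensor of the form (2). Fix a reward law with finitely many values, each having positive probability under every state and action. Let $i$ be a coordinate, and suppose that the action is a parent of some coordinate $k\ne i$.*

*For all positive transition tables outside a proper algebraic subset, the following holds for every full-rank image, every $\gamma\in(0,1)$ and every initial law. Either one action is optimal at every belief, or no set omitting $i$ is action-sufficient for $J$.*

If the action drives a reward ancestor, the theorem applies to every coordinate outside the ASR, including those that evolve independently of everything else. The proof, in Appendix B, uses complex analysis. If a coordinate could be ignored, two action values would agree along a line of beliefs. Their analytic continuations have no possible singular point in common, so both are affine along that line. This forces a constant action to be optimal.

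**General graphs.** We next allow several sensors, as well as coordinates that reach them only through other coordinates. Let each output $j$, including the reward, be scalar with density

$$\sum_{c} P_j(c\mid\text{parents})\,\varphi_{j,c}(y_j). \tag{3}$$

The $\varphi_{j,c}$ are fixed Gaussian densities with distinct means, at least two for each output. The parameter $\theta$ collects the transition tables and the tables $P_j$. All entries are positive, and "almost every" refers to Lebesgue measure on this product of open simplices.

**Theorem 3 (Entropy-regularized control).** *Let $G$ satisfy A1–A3. Fix any finite state and action alphabets and any output family (3). For almost every $\theta$, every product initial law, and almost every $(\gamma,\beta)\in(0,1)\times(0,\infty)$, a set $S$ is action-sufficient for $J_\beta$ if and only if $S\supseteq C$.*

The proof has two parts. Appendix C shows that the posterior on $C$ acquires a density on its entire simplex, despite the factored dynamics. Appendix D shows that the optimal action probabilities vary in a direction that $b^S$ does not see.

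## 4 Consequences for Policy Learning

**What a random policy reveals.** Appendix D expands the regularized action values as
$$Q_a(b)=\langle n_a,b\rangle+\beta Q_a^{(1)}(b)+O(\beta^2).$$
The first term is the action value of the uniformly random policy, and it involves only the ASR. The second measures how well future advantages will be known, and the rest of the closure enters there. This explains why testing dependence on the return under a random policy misses these coordinates.

**What a better encoder cannot repair.** The theorems assume exact posteriors, so the loss is not an inference error. It can be avoided by giving the policy the posterior on $C$, or by using a representation that is not a posterior over selected coordinates.

## 5 Related Work

The effect of actions on future information is the subject of dual control (Feldbaum, 1960; Bar-Shalom & Tse, 1974). That mechanism is classical. The new results here are the exact set of coordinates it makes necessary and the two almost-everywhere theorems.

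The closest graphical results concern influence diagrams. Lauritzen & Nilsson (2001) remove non-requisite observations, and van Merwijk et al. (2022) give a complete criterion for value of information in soluble diagrams. Those criteria concern which observations can matter in some model, whereas ours concerns which latent marginal the policy needs. Our construction for Theorem 1(b) follows their use of masking and table lookup. Theorem 1(a) is a direct consequence of belief sufficiency (Åström, 1965).

Poupart & Boutilier (2002) compress the beliefs of a numerically specified POMDP. Wang et al. (2022) and Liu et al. (2023) classify latent variables by controllability and reward relevance. Lambrechts et al. (2022) find empirically that recurrent agents discard added irrelevant variables.

Recent necessity results address an agent's memory, either across families of tasks (Nayebi, 2026; Yamin et al., 2026) or under a bit budget (Kutay et al., 2026). That is a different question. A variable may have to be remembered for filtering and still be unnecessary as an input to the policy, as in linear-quadratic-Gaussian control.

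## 6 Conclusions and Future Work

Under A1–A3, the sensor closure is the unique minimal set whose current posterior supports optimal control in every finite-state model on a graph. In the settings of Theorems 2 and 3, the coordinates it adds to the ASR are needed in almost every model.

Several questions remain open. Theorems 2 and 3 prove a strictly positive loss but do not bound its size. For the unregularized return, almost-everywhere necessity is proved only in the setting of Theorem 2. Graphs without self-loops, where the closure need not be minimal, and continuous latent states are not covered.

---

# Appendices

## A Proof of Theorem 1

### Part (a) and notation

Call an output $j$ *inner* if $\mathrm{An}(j)\subseteq C$, and *outer* otherwise. The ancestors of an outer output avoid $C$. By A3, both $C$ and its complement are unions of ancestor sets, so both are closed under taking parents.

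Given the action, the kernel of next states and outputs is therefore a product of an inner and an outer kernel. The initial law is also a product. By induction the posterior is a product, and its factor $b_t:=b_t^C$ is updated from actions and inner outputs alone.

Let $N$ be the number of configurations of $C$, and let $\Delta$ be their simplex. Let $T_a[s',s]$ be the transition matrix and $g_a$ the vector of mean rewards. Let $M_a(y)[s',s]$ be the joint density of the next configuration $s'$ and the inner outputs $y$, with respect to a dominating measure $dy$. Then $b_{t+1}\propto M_{a_t}(y)b_t$.

Extend functions on $\Delta$ to nonnegative vectors by homogeneity of degree one. The Bellman equations are

$$
Q_a(b)=\langle g_a,b\rangle+\gamma\int V(M_a(y)b)\,dy,\qquad
V=\max_aQ_a\quad\text{or}\quad V=\tfrac1\beta\log\operatorname{mean}_a e^{\beta Q_a}\ \text{ on }\Delta. \tag{4}
$$

By contraction, each version has a unique continuous solution. In the first version, $V$ and $Q_a$ are convex. For any history-dependent policy, telescoping gives

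$$
V(b_0)-J=\mathbb E\sum_t\gamma^t\big[V(b_t)-Q_{a_t}(b_t)\big],\qquad
V(b_0)-J_\beta=\frac1\beta\,\mathbb E\sum_t\gamma^t\,\mathrm{KL}\big(\pi_t\,\|\,\pi^*(\cdot\mid b_t)\big), \tag{5}
$$

where $\pi^*(a\mid b)\propto e^{\beta Q_a(b)}$. Each loss vanishes for a policy that reads only $b_t$. This proves (a).

Below, $\Pi_i$ denotes the linear map that sums out coordinate $i\in C$, and $\odot$ is the entrywise product.

### Part (b)

Take $i\in C\setminus S$. By the definition of $C$, there are outputs $j_0=r,j_1,\dots,j_m$ with $m\ge1$ and $i\in\mathrm{An}(j_m)$, and coordinates $z_l\in\mathrm{An}(j_{l-1})\cap\mathrm{An}(j_l)$ for $1\le l\le m$. Repetitions are allowed. Let the action set be $\mathbb Z_q$.

**Step 1: available operations.** Give every coordinate a saturating time counter and finitely many registers, initially blank. By A1, a coordinate can draw a value and keep it. It can send the value along a directed path, one edge per step, with each intermediate copy erased after use.

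An output can *announce*, at a scheduled time, any function of values delivered to its parents. Otherwise it emits zero. The reward announces a symbol by paying an injective code in $(0,1]$ times a fair random sign, which has mean zero. By A2, an action can also be delivered to the reward. Because of the counters, any finite schedule of these operations is a time-invariant model on $G$.

**Step 2: the schedule.** All draws are uniform and independent.

1. Coordinate $i$ draws and keeps a key $\kappa\in\mathbb Z_q$. Output $j_m$ announces it, and every copy outside $i$ is erased.
2. A parent of the reward draws and keeps a secret $\sigma\in\mathbb Z_q$. Each $z_l$ draws a table $w_l\in\mathbb Z_q^{\,q}$ and delivers it to parents of $j_{l-1}$ and $j_l$, which keep it.
3. The action at a time $t_1$ is delivered to the reward, which announces $\sigma+w_1[a_{t_1}]$.
4. For $1\le l<m$, output $j_l$ announces $w_l-w_{l+1}$. Then $i$ sends $\kappa$ to $j_m$, which announces $w_m[\kappa]$.
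5. The action at a later time $t_2$ is delivered to the reward, which pays $\mathbf 1\{a_{t_2}=\sigma\}$.

All other actions are ignored. Let $\gamma^H$ be the discount on the final payment.

**Step 3: the returns.** An agent that plays $a_{t_1}=\kappa$ learns $\sigma$, so $J^*=\gamma^H$.

At time $t_1$, the coordinates other than $i$ are independent of the history. Hence $b^S_{t_1}$ is nonrandom, and an $S$-policy chooses $a_{t_1}$ independently of all the draws. It matches $\kappa$ with probability $1/q$. If it does not match, the entry $w_1[a_{t_1}]$ masks $\sigma$ perfectly, and the final guess succeeds with probability $1/q$. Thus $J\le(2/q)J^*$. Take $q\ge2/\delta$. ∎

## B Proof of Theorem 2

Whiten the image so that $\Sigma=I$. For each reward value $r$, put $M_{a,r}=T_a\operatorname{diag}(p_r(r\mid\cdot,a))$, a positive matrix. Then

$$
Q_a(b)=\langle g_a,b\rangle+\gamma\sum_rW(M_{a,r}b),\qquad W(p)=\mathbb E\,V(e^Z\odot p), \tag{6}
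$$

where $Z_s=\langle f(s),\xi\rangle-\frac12|f(s)|^2+\xi_0-\frac12$ and $\xi,\xi_0$ are independent standard Gaussians. The factor $e^{\xi_0-1/2}$ has mean one, so by homogeneity it does not change $W$. The covariance $\Gamma[s,s']=\langle f(s),f(s')\rangle+1$ of $Z$ is positive definite by affine independence.

We use the following condition.

**(R)** Every $T_a$ is invertible. For $a\ne a'$, any row of any $M_{a,r}$ and any row of any $M_{a',r'}$ are linearly independent as functionals on $\ker\Pi_i$.

Each of these finitely many requirements fails on an algebraic set. It therefore suffices to satisfy each one separately, and we may use tables with zero entries. For invertibility, take $T_a=I$.

For rows indexed by $s'$ and $s''$, set $p_k(s_k'\mid s,a)=\mathbf 1\{s_k=1\}$ and $p_k(s''_k\mid s,a')=\mathbf 1\{s_k=2\}$. Make the tables other than those of $i$ and $k$ uniform. By A1, the table of $i$ can be chosen so that both rows vary with $s_i$. Both rows are then nonzero on $\ker\Pi_i$. They are supported on $\{s_k=1\}$ and $\{s_k=2\}$ respectively, so they are independent there.

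Thus (R) holds outside a proper algebraic set, and we assume it from now on.

**Lemma 1.** *If $W$ is affine on a non-radial segment of positive vectors, then one action is optimal at every belief.*

*Proof.* Call a vector $w$ *flat* if, for some $t_0>0$ with $t_0\|w\|_\infty<1$, the function $t\mapsto V(b\odot(1+tw))$ is affine on $[-t_0,t_0]$ for every $b>0$.

If an average of convex functions is affine, then almost all of them are. Since $Z$ has full support and $V$ is continuous, $w$ is flat whenever $W(p\odot(1+tw))$ is affine near $t=0$ for a single $p>0$. The hypothesis therefore gives a nonconstant flat $w$.

Fix $b>0$, an action $a$ optimal at $b$, and a subgradient $\alpha$ of $Q_a$ at $b$. Then $\langle\alpha,\cdot\rangle\le Q_a\le V$, with equality at $b$. Consider the convex cone
$$\mathcal K=\{x>0:\langle\alpha,x\rangle=V(x)\}.$$
It is closed under multiplication by $1+tw$, $|t|\le t_0$, for any flat $w$. Indeed, a nonnegative affine function that vanishes at the midpoint of a segment vanishes on the whole segment.

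It follows that $Q_a$ is affine along $b\odot(1+tw)$. By (6), the entrywise quotient $w'=M(b\odot w)/Mb$ is flat, where $M=M_{a,r}$ for any fixed $r$.

We can choose $b$ so that $w'$ has distinct entries, whichever action is optimal. Otherwise two distinct rows $\ell,\tilde\ell$ of some $M_{a,r}$ would satisfy
$$\langle\ell\odot w,b\rangle\langle\tilde\ell,b\rangle=\langle\tilde\ell\odot w,b\rangle\langle\ell,b\rangle$$
identically in $b$. By unique factorization, $\ell$ would be parallel to $\tilde\ell$ or to $\ell\odot w$. The first contradicts invertibility, and the second would make $w$ constant.

For small $t>0$, the vectors $b\odot(1+tw')^m$, $0\le m<N$, lie in $\mathcal K$. They span $\mathbb R^N$ by the Vandermonde determinant. Hence $Q_a$ is linear on an open set, and so $W$ is linear on an open set $O$.

Then $V$ is linear on every set $e^z\odot O$. These sets cover the open orthant, so $V$ is linear. Thus $V=\langle\alpha,\cdot\rangle=Q_a$. ∎

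**Lemma 2.** *Let $b>0$ and $v\in\mathbb R^N$. Let $R_a$ be the finite set of real $t$ at which some entry of some $M_{a,r}(b+tv)$ vanishes. If $R_a\cap R_{a'}=\emptyset$ and $Q_a(b+tv)=Q_{a'}(b+tv)$ near $t=0$, then this common function is affine in $t$.*

*Proof.* The function $F(x)=W(e^x)$ is the convolution of $V(e^x)$ with a nondegenerate Gaussian density. Since $|V(p)|\le B\|p\|_1$ for some $B$, the function $F$ is entire, and

$$|F(x+\mathrm i\eta)|\le B\,e^{\eta^\top\Gamma^{-1}\eta/2}\sum_se^{x_s}. \tag{7}$$

Each entry of $M_{a,r}(b+tv)$ is a real affine function of $t$ that is positive at $0$. It therefore avoids $(-\infty,0]$ for nonreal $t$. Using principal logarithms in (6), we extend $Q_a(b+tv)$ holomorphically to the union of $\mathbb C\setminus\mathbb R$ and an interval around $0$.

The extension for $a'$ is the same function, which we call $\chi$. Principal logarithms have bounded imaginary part, so (7) gives $|\chi(t)|\le B'(1+|t|)$.

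Let $\mathcal I$ be the largest open interval around $0$ across which $\chi$ is holomorphic. Suppose it has a finite endpoint $t^*$. Then $t^*$ lies outside one of $R_a$ and $R_{a'}$.

Use formula (6) for that action. Continuing the logarithms from above and from below extends the upper and lower parts of $\chi$ to a small disc around $t^*$. The two extensions agree on the part of $\mathcal I$ inside the disc, so they coincide. This contradicts maximality.

Hence $\chi$ is entire with at most linear growth. By Liouville's theorem it is affine. ∎

**Completing the proof.** Suppose that no action is optimal at every belief, and that an $S$-policy with $i\notin S$ is optimal.

The belief $b_1$ has a positive density on the open simplex, because the log-likelihood ratios of the image are nondegenerate Gaussians. Call the set of positive beliefs with a given value of $\Pi_ib$ a *fibre*. By (5), Fubini's theorem and continuity, almost every fibre has an action that is optimal throughout it.

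Let $Y_a$ be the set of positive marginals on whose fibre $a$ is optimal throughout. Parametrizing each fibre by the conditional law of $s_i$ shows that $Y_a$ is relatively closed. These finitely many sets therefore cover the connected space of positive marginals. None is the whole space, so two of them meet. Thus $Q_a=Q_{a'}$ on an entire fibre, for some $a\ne a'$.

Fix $b$ in that fibre, and consider $v\in\ker\Pi_i$. A common point of $R_a$ and $R_{a'}$ requires
$$\frac{\langle\ell,v\rangle}{\langle\ell,b\rangle}=\frac{\langle\ell',v\rangle}{\langle\ell',b\rangle}$$
for rows $\ell,\ell'$ belonging to the two actions. By (R), this confines $v$ to finitely many hyperplanes of $\ker\Pi_i$. Choose $v\neq0$ outside them.

By Lemma 2, $Q_a$ is affine along $b+tv$. So is each convex summand $W(M_{a,r}(b+tv))$. That segment is non-radial, because $M_{a,r}$ is invertible and $v$ has zero sum. Lemma 1 now gives a contradiction. ∎

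## C The Posterior on the Closure Has Full Dimension

In this appendix and the next, all coordinates lie in $C$ and all outputs are inner unless stated otherwise.

Choose positive rates $\nu_k(x\mid s_{\mathrm{pa}(k)})$ for $x\ne s_k$, and numbers $f_j(s_{\mathrm{pa}(j)})$, all algebraically independent over $\mathbb Q$. Put $F_j=\operatorname{diag}(f_j)$. Define $L[s',s]=\nu_k(s'_k\mid s)$ if $s'$ and $s$ differ exactly in coordinate $k$. The other off-diagonal entries of $L$ are zero, and its columns sum to zero.

**Lemma 3.** *The Lie algebra $\mathfrak g$ generated by $I$, $L$ and the $F_j$ consists of all $N\times N$ matrices.*

*Proof.* We repeatedly use *weight extraction*. Suppose a subspace is invariant under $\operatorname{ad}h=[h,\cdot]$ for a diagonal $h$. From any of its elements, we may retain just the entries $(s',s)$ with a prescribed value of $h(s')-h(s)$. The result stays in the subspace, because this operation is a polynomial in $\operatorname{ad}h$.

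For a nonempty set $U$ of coordinates, write $\mathfrak{sl}_U$ for the traceless matrices on its $n_U$ configurations, and $E_{u'u}$ for matrix units. When $\mathfrak{sl}_U\otimes I\subseteq\mathfrak g$, define
$$\mathcal A_U=\{B:\mathfrak{sl}_U\otimes B\subseteq\mathfrak g\}.$$
A similar device appears in quantum control (Kato et al., 2020). We need four facts.

- **(F1)** If $X\otimes B\in\mathfrak g$ for one nonzero $X\in\mathfrak{sl}_U$, then $B\in\mathcal A_U$. This holds because $\mathfrak{sl}_U$ is simple.
- **(F2)** The space $\mathcal A_U$ is closed under squares, since $[X\otimes B,X'\otimes B]=[X,X']\otimes B^2$. Hence it is closed under $BB'+B'B$ and under products of commuting elements.
- **(F3)** If $Z\in\mathfrak g$ has normalized partial trace $Z_0=\operatorname{tr}_U(Z)/n_U$, then $[Z_0,\mathcal A_U]\subseteq\mathcal A_U$. Indeed, $I\otimes Z_0\in\mathfrak g$ because
$$\sum_{u,u'}[E_{uu'}\otimes I,[E_{u'u}\otimes I,Z]]=2n_U(Z-I\otimes Z_0).$$
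- **(F4)** Let $A\supseteq U$. If $\mathcal A_U$ contains every matrix acting on a single coordinate of $A\setminus U$, then $\mathfrak{sl}_A\otimes I\subseteq\mathfrak g$. Indeed, by (F2), $\mathfrak g$ contains all matrix units on $A$ that change the $U$-configuration, and these generate $\mathfrak{sl}_A$.

In Steps 1–3, fix an output $j$ and put $U=\mathrm{pa}(j)$ and $A=\mathrm{An}(j)$.

**Step 1: the parents of the output.** Let $u,u'$ differ only in coordinate $k\in U$. The nonzero differences of values of $f_j$ are distinct. Weight extraction from $L$ therefore gives $E_{u'u}\otimes\rho$ and $E_{uu'}\otimes\rho'$ in $\mathfrak g$, where $\rho,\rho'$ are the diagonal matrices of forward and backward rates.

Their commutator is $(E_{u'u'}-E_{uu})\otimes\rho\rho'$. Its weights on $E_{u'u}\otimes\rho$ are the values of $2\rho\rho'$. These are distinct for distinct configurations of $\mathrm{pa}(k)\setminus U$. Extracting again gives $E_{u'u}\otimes\phi\in\mathfrak g$ for every diagonal function $\phi$ of those coordinates.

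Taking $\phi=1$ gives $\mathfrak{sl}_U\otimes I\subseteq\mathfrak g$. By (F1), $\mathcal A_U$ contains all functions of each coordinate outside $U$ that is a parent of a member of $U$.

**Step 2: functions of all ancestors.** Suppose $\mathcal A_U$ contains all functions of a coordinate $k\notin U$. Let $P,P'$ project onto $s_k=x$ and $s_k=x'$, where $x\ne x'$. By (F2) and (F3), $\mathcal A_U$ contains

$$
Y=P'[L_0,P]+[L_0,P]P'=E_{x'x}\otimes\bar\rho-E_{xx'}\otimes\bar\rho'. \tag{8}
$$

Here $\bar\rho,\bar\rho'$ are the two rates of coordinate $k$, averaged over $u$.

It also contains $-Y^2=(P+P')\bar\rho\bar\rho'$. The product $\bar\rho\bar\rho'$ takes distinct positive values on the configurations of $\mathrm{pa}(k)\setminus(U\cup\{k\})$. Take polynomials in $Y^2$, multiply by $P$, and sum over $x$. This gives all functions of those parents.

By induction along directed paths, $\mathcal A_U$ contains all functions of $A\setminus U$.

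**Step 3: all matrices on the ancestors.** Apply Steps 1 and 2 to every output. Their ancestor sets cover $C$, so the diagonal elements of $\mathfrak g$ separate any two configurations. Some diagonal element thus has distinct entries, and extracting weight zero gives $\operatorname{diag}(L)\in\mathfrak g$.

By (F3), $\mathcal A_U$ is invariant under $\operatorname{ad}h$, where $h=\operatorname{diag}(L_0)$. Let $k\in A\setminus U$. The weights on the two terms of (8) are $\delta(w)=h(x',w)-h(x,w)$ and $-\delta(w)$, where $w$ ranges over the remaining coordinates.

Each sum $\delta(w)+\delta(\tilde w)$ is a rational linear form in the rates. The rates at which $k$ leaves $x$ occur in it with nonnegative coefficients, not all zero. The sum is therefore nonzero, and the two sets of weights are disjoint.

Extraction gives $E_{x'x}\otimes\bar\rho\in\mathcal A_U$. Multiplying by $1/\bar\rho\in\mathcal A_U$ gives $E_{x'x}\in\mathcal A_U$. By (F4), $\mathfrak{sl}_A\otimes I\subseteq\mathfrak g$.

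**Step 4: gluing.** Suppose this conclusion holds for two sets $A,A'$ that share a coordinate $k$. Applying (F4) with $U=\{k\}$ gives it for $A\cup A'$. The closure is built by exactly such unions. ∎

**A weak-signal model.** For small $\varepsilon>0$, define an action-independent parameter $\theta_\varepsilon$ as follows. Coordinate $k$ moves to $x\ne s_k$ with probability $\varepsilon\nu_k(x\mid s)$. The table $P_j$ is uniform, except that $\varepsilon f_j(s)$ is added to component 1 and subtracted from component 2.

Let $\bar\varphi_j$ be the uniform mixture, and put $\psi_j=(\varphi_{j,1}-\varphi_{j,2})/\bar\varphi_j$. This function is bounded, analytic, and takes both signs. Up to the scalar factor $\prod_j\bar\varphi_j(y_j)$, the update matrix is

$$
\prod_{j\ne r}(I+\varepsilon\psi_jF_j)\;T\;(I+\varepsilon\psi_rF_r)=I+\varepsilon X(y)+O(\varepsilon^2),\qquad X(y)=L+\sum_j\psi_j(y_j)F_j. \tag{9}
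$$

The span of the matrices $X(y)$ contains $L$ and every $F_j$.

Put $K=N^2-1$. Call a family $M(y)$ *accessible* if the map
$$(c,y^1,\dots,y^K)\mapsto e^cM(y^K)\cdots M(y^1)$$
has a surjective differential somewhere. By analyticity, it then has one almost everywhere.

**Lemma 4.** *The model $\theta_\varepsilon$ is accessible for all small $\varepsilon$. For almost every $\theta$ and every initial law, playing a fixed action $K$ times gives a belief $b_K$ with a density on $\Delta$.*

*Proof.* We use a rank-stabilization argument in the style of Jakubczyk & Sontag (1990).

For $P=M(y^m)\cdots M(y^1)$, let $\mathfrak t_m(y^1,\dots,y^m)$ be the span of $I$ and the matrices $(\partial P)P^{-1}$, over all first partial derivatives. Its dimension equals its maximum $d_m$ almost everywhere. The sequence $d_m$ is nondecreasing, with $d_0=1$.

If accessibility fails, then $d_{m+1}=d_m<N^2$ for some $m<K$. Almost everywhere,
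$$
\mathfrak t_m(y^1,\dots,y^m)=\mathfrak t_{m+1}(y^0,\dots,y^m)=M(y^m)\,\mathfrak t_m(y^0,\dots,y^{m-1})\,M(y^m)^{-1},
$$
because both outer spaces lie in the middle one and have its dimension.

Suppose $\mathfrak t_m$ agrees almost everywhere with a function of its last $l\ge1$ arguments. Fixing a typical $y^m$ in this identity shows that its last $l-1$ arguments suffice. By descending induction, $\mathfrak t_m$ is almost everywhere a constant proper subspace $\mathfrak t^\varepsilon$. By continuity, this subspace is invariant under conjugation by every $M(y)$, and it contains $I$ and every $(\partial_jM)M^{-1}$.

Suppose this happens along a sequence $\varepsilon\to0$. Pass to a subsequence on which $\mathfrak t^\varepsilon$ converges in a Grassmannian to a proper subspace $\mathfrak t$.

By (9), $\mathfrak t$ is invariant under each $\operatorname{ad}X(y)$. By Lemma 3, it is an ideal of $\mathfrak{gl}_N$. Modulo scalars, $(\partial_jM)M^{-1}=\varepsilon\psi_j'F_j+O(\varepsilon^2)$, so $\mathfrak t$ contains $F_j$ as well as $I$. An ideal containing $I$ and a nonscalar matrix is all of $\mathfrak{gl}_N$. This is a contradiction.

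At a fixed point $y$, a maximal minor of the differential is a polynomial in $\theta$. One such minor is nonzero at $\theta_\varepsilon$, so accessibility holds for almost every $\theta$. The map from outputs to $b_K$ is then a submersion almost everywhere, so $b_K$ has a density. ∎

## D Proof of Theorem 3

Sufficiency is Theorem 1(a). Since there are finitely many coordinates, it remains to fix $i\in C$ and treat sets that omit $i$. The proof has three steps:

- Step 1 expands the action values at $\beta=0$.
- Step 2 finds a parameter at which a Taylor coefficient of an action gap varies along $\ker\Pi_i$.
- Step 3 transfers this to almost every model.

**Step 1: expansion.** The function $(\beta,x)\mapsto\beta^{-1}\log\operatorname{mean}_ae^{\beta x_a}$ is real analytic, including at $\beta=0$. It is 1-Lipschitz in $x$ for the supremum norm. By the analytic implicit function theorem, the solution of (4) is an analytic function of $(\gamma,\beta)\in(-1,1)\times\mathbb R$, with values in the continuous functions on $\Delta$.

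The same scalar function equals $\operatorname{mean}_ax_a+\frac\beta2\operatorname{Var}_ax_a+O(\beta^2)$. Write bars for averages over the action set $\mathcal A$. Comparing coefficients gives $Q_a=\langle n_a,\cdot\rangle+\beta Q_a^{(1)}+O(\beta^2)$, where

$$
n_a=g_a+\gamma T_a^\top(I-\gamma\bar T^\top)^{-1}\bar g,
$$

$$
Q_a^{(1)}(b)=\sum_{m\ge1}\frac{\gamma^m}{|\mathcal A|^{m-1}}\sum_{\mathbf a}\int\frac{\operatorname{Var}_{\tilde a}\langle n_{\tilde a},M_{\mathbf a}(y)b\rangle}{2\langle\mathbf 1,M_{\mathbf a}(y)b\rangle}\,dy. \tag{10}
$$

The inner sum runs over action words $\mathbf a$ of length $m$ that begin with $a$, and $M_{\mathbf a}(y)$ is the corresponding product of update matrices.

Each Taylor coefficient in $\gamma$ of $\langle n_a,b\rangle$ or $Q_a^{(1)}(b)$ is analytic in $(\theta,b)$ for $b>0$. To see this, note that it involves only finitely many words. Each entry of $M_{\mathbf a}(y)b$ is a polynomial with nonnegative coefficients in the table entries and $b$. A small complex perturbation multiplies every monomial by a factor within $1/2$ of $1$. The integrands therefore remain holomorphic and are dominated by a multiple of $\langle\mathbf 1,M_{\mathbf a}(y)b\rangle$.

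**Step 2: a witness.** We find $\theta^*$, actions $a\ne a'$ and $v\in\ker\Pi_i$ such that one of these Taylor coefficients of $Q_a-Q_{a'}$ is nonconstant in direction $v$.

In both cases below, $\theta^*$ equals $\theta_\varepsilon$ except under the action $a'$, and $\varepsilon$ is small and rational. With $n=n_a-n_{a'}$, the variance in (10) is then a positive multiple of $\langle n,M_{\mathbf a}b\rangle^2$.

Let $b$ be uniform, and let $v\ne0$ have zero sum. For a word matrix $M$, put
$$
\lambda(M)=\frac{\langle\mathbf 1,Mv\rangle}{\langle\mathbf 1,Mb\rangle},\qquad
\omega(M)=\frac{\langle n,Mv-\lambda Mb\rangle^2}{\langle\mathbf 1,Mb\rangle}.
$$
Substituting $M(b+tv)=(1+\lambda t)Mb+t(Mv-\lambda Mb)$ into (10) gives, for small $t$,

$$
Q_a^{(1)}(b+tv)=(\text{affine in }t)+t^2\int\frac{d\mu_a(\lambda)}{1+\lambda t}. \tag{11}
$$

Here $\mu_a$ is the image under $\lambda$ of the measures $\omega\,dy$, summed with positive coefficients over words beginning with $a$. It is finite and compactly supported, because $|Mv|\le\|v/b\|_\infty Mb$ entrywise.

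If $Q_a^{(1)}-Q_{a'}^{(1)}$ is constant along this line, then $\mu_a$ and $\mu_{a'}$ have equal moments and coincide. It therefore suffices to show that their supports differ for some $\gamma\in(0,1)$.

Call a word *active* if $\omega$ is not identically zero in $y$. By analyticity, $\omega$ is then positive almost everywhere. Hence $\operatorname{supp}\mu_a$ is the closure of the values of $\lambda$ on active words beginning with $a$.

If $n$ is nonconstant, the numerators of $\omega$ and $\lambda$ are nonzero homogeneous polynomials in $M$. Lemma 4 then gives the following fact.

**(∗)** A word whose factors are invertible and which ends with $K$ copies of $a$ is active, and $\lambda$ is not identically zero on it.

By A2, one of two cases applies.

*Case 1: the action is a parent of some $k\in\mathrm{An}(r)$.* Under $a'$, redraw coordinate $k$ uniformly. Then $T_{a'}=RT$, where $R$ averages over coordinate $k$. Take $v=\bigotimes_{l\in C}(e_1-e_2)$, so that $\Pi_iv=0$ and $Rv=0$.

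We first check that $n$ is nonconstant for small $\gamma>0$. Some $(T^\top)^mg$ depends on $s_k$. Indeed, this holds for tables that copy an indicator along a path from $k$ to the reward, so it holds at algebraically independent parameters.

Take the least such $m$. Then $h=(\bar T^\top)^mg=(T^\top)^mg$, and the coefficient of $\gamma^{m+1}$ in $n$ is $T^\top(h-R^\top h)$. The vector $h-R^\top h$ is nonzero with zero sum. Since $T^\top$ is invertible and fixes constants, this coefficient is nonconstant.

Now compare the supports. Up to a common scalar, the first factor of a word beginning with $a'$ sends $v$ to $O(\varepsilon)$ and $b$ to $b+O(\varepsilon)$, uniformly in $y$. The later factors have nonnegative entries. Thus $|\lambda|=O(\varepsilon)$ on $\operatorname{supp}\mu_{a'}$.

On the other hand, some product $P=\prod_l e^{t_lX(y^l)}$ with $t_l\ge0$ has $\langle\mathbf 1,Pv\rangle\ne0$. Otherwise, differentiating at zero would give $\langle\mathbf 1,Zv\rangle=0$ for every $Z$ in the associative algebra generated by $I$, $L$ and the $F_j$. This contradicts Lemma 3.

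By (9), repeating the observation $y^l$ for $\lfloor t_l/\varepsilon\rfloor$ steps under action $a$ gives word matrices that converge to $P$, up to scalars. By (∗), $\operatorname{supp}\mu_a$ contains a point bounded away from zero as $\varepsilon\to0$. The supports therefore differ for small $\varepsilon$.

*Case 2: the action is a parent of the reward.* Under $a'$, replace $f_r$ by zero. Then $n=g_a-g_{a'}$ is a nonzero multiple of $f_r$. If $i\in\mathrm{pa}(r)$, the coefficient $\langle n,b\rangle$ is already a witness.

Otherwise, let $u$ be the configuration of $\mathrm{pa}(r)$ that maximizes $f_r$. Take a nonzero $v\in\ker\Pi_i$ supported on $\{s_{\mathrm{pa}(r)}=u\}$. Let $\lambda^*$ be the largest value of $|\lambda|$ on $\operatorname{supp}\mu_{a'}$. By (∗), $\lambda^*>0$.

Let $M'$ come from an active word beginning with $a'$. It depends on the first reward $y_r$ only through a scalar. Changing the first action to $a$ replaces $M'$ by $M'D$, where $D=I+\varepsilon\psi_r(y_r)F_r$. The new word is active, because $\psi_r$ has a zero.

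Fix $y_r$ with $\psi_r(y_r)>0$. Let $D_u$ be the value of $D$ on $u$, which is strictly larger than its other values. With $\ell=M'^\top\mathbf 1$,
$$
\lambda(M'D)=\lambda(M')\,\frac{D_u\langle\ell,b\rangle}{\langle\ell,Db\rangle}.
$$
The vector $\ell$ is $T^\top$ applied to a positive vector, so the ratios of its entries are bounded independently of the word. The last fraction is thus at least $1+\eta$, for some $\eta>0$ independent of $M'$.

Hence $|\lambda|$ reaches at least $(1+\eta)\lambda^*$ on $\operatorname{supp}\mu_a$, and the supports differ.

**Step 3: almost every model.** Let $\Lambda(\theta,b)$ be the Taylor coefficient found in Step 2. By analyticity, $\partial_v\Lambda(\theta,\cdot)\not\equiv0$ for almost every $\theta$. Fix such a $\theta$ that also satisfies Lemma 4, and fix a product initial law. Let $\mathbb P_0$ be the law obtained by playing $a$ for $K$ steps.

Under $\mathbb P_0$, the variable $\Lambda(\theta,b_K)$ is not almost surely a function of $\Pi_ib_K$. Suppose it were. Since $b_K$ has a density, the equality would hold on a set of beliefs of positive Lebesgue measure. By Fubini's theorem and analyticity, $\Lambda$ would be constant on a positive-measure family of lines in direction $v$. This would force $\partial_v\Lambda\equiv0$.

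Put $\Xi=Q_a(b_K)-Q_{a'}(b_K)$. The map
$$
(\gamma,\beta)\longmapsto \Xi-\mathbb E_0[\,\Xi\mid\Pi_ib_K\,]\in L^2(\mathbb P_0)
$$
is analytic and has a nonzero Taylor coefficient. Its zero set therefore has Lebesgue measure zero. Fix $(\gamma,\beta)\in(0,1)\times(0,\infty)$ outside that set.

Suppose an $S$-policy with $i\notin S$ is optimal. By (5), it agrees almost surely with $\pi^*$ at every time. Since $\pi^*$ gives every action positive probability, the identity $\pi_K(\cdot\mid b_K^S)=\pi^*(\cdot\mid b_K)$ also holds $\mathbb P_0$-almost surely.

By the factorization in Appendix A, $b_K^S$ is a function of $\Pi_ib_K$ and the outer outputs. Under $\mathbb P_0$, the outer outputs are independent of $b_K$. Fixing a typical value for them shows that
$$
\Xi=\frac1\beta\log\frac{\pi^*(a\mid b_K)}{\pi^*(a'\mid b_K)}
$$
is almost surely a function of $\Pi_ib_K$. This contradicts the choice of $(\gamma,\beta)$. ∎
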